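# Approximate training of two-layer neural networks is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a fully connected two-layer ReLU network exactly to a training set is known to be complete for the existential theory of the reals. Bertschinger, Hertrich, Jungeblut, Miltzow, and Weber, who proved this, asked whether allowing a small additive error puts the problem in NP. We show that it does not, unless $\mathrm{NP}=\exists\mathbb R$. There is an absolute constant $\varepsilon_0>0$ for which it is $\exists\mathbb R$-hard to distinguish training sets that can be fitted exactly from those on which every network of the given width errs by more than $\varepsilon_0$ somewhere. Two inputs, two outputs, and seven fixed responses suffice. The mechanism is the one behind the nonexistence of best neural network approximations: weights can diverge while the values on the sample stay bounded. We also construct training sets of size $n$ whose approximate fits all have weights of norm $2^{2^{\Omega(n)}}$, and we show that deciding whether a best approximation exists is $\exists\mathbb R$-hard.

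## 1 Introduction

Let $\sigma(x)=\max(0,x)$. A two-layer neural network with $d$ neurons in its hidden layer is a map
$$
\nu_\theta:\mathbb R^p\to\mathbb R^q,\qquad \nu_\theta(s)=b+\sum_{j=1}^d c_j\,\sigma(\ell_j(s)),
$$
where $b,c_1,\dots,c_d\in\mathbb R^q$ and $\ell_1,\dots,\ell_d:\mathbb R^p\to\mathbb R$ are affine. Its coefficients form the vector of *weights* $\theta$, which ranges over a Euclidean space $\Theta$. Training the network on a sample $s_1,\dots,s_n\in\mathbb Q^p$ with responses $t_1,\dots,t_n\in\mathbb Q^q$ is the empirical risk minimization problem
$$
\inf_{\theta\in\Theta}\ \sum_{i=1}^n\|t_i-\nu_\theta(s_i)\|^2. \tag{1}
$$

The complexity of solving (1) exactly depends on $q$. For $q=1$ the decision problem is in NP, by the algorithm of Arora et al. [3], and it is NP-hard already for $p=2$ [8]. For $q\ge2$ the relevant class is $\exists\mathbb R\supseteq\mathrm{NP}$. It consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. Abrahamsen, Kleist, and Miltzow [2] proved $\exists\mathbb R$-completeness for specially designed architectures. Bertschinger et al. [4] proved it for (1) with $p=q=2$.

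These results concern an exact value of the loss. The solvable instances in [4] have solutions with small Lipschitz constants, so an approximate fit to them can be obtained by rounding. In [4, Section 4] the authors suggest that rounding might place approximate training in NP in general, and they pose this as an open question. Discretization does work when the weights are bounded in advance [5], and ReLU training is in NP when the weights are restricted to polynomially many bits [7]. Approximate training is known to be NP-hard [9], but we know of no earlier evidence that it is harder than that.

We answer the question negatively, assuming $\mathrm{NP}\ne\exists\mathbb R$ (Theorem 1). The idea comes from Lim, Michałek, and Qi [12], who showed that the infimum in (1) need not be attained when $p=q=2$. In their example, collinear sample points restrict what the neurons can do, because both outputs must share the same neurons. Yet these points do not prevent the weights from diverging. We use such divergence to gain precision.

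For an illustration with $p=1$ and $q=2$, take the training set
$$
\pm2\mapsto(5,-4),\qquad \pm2.3\mapsto(1,-1),\qquad \pm2.4,\ \pm2.5,\ \pm3\mapsto(0,0).
$$
We will see that five neurons fit it exactly, and that the vectors $\nu_\theta(-1)-(5,-4)$ and $\nu_\theta(1)-(5,-4)$ can then be arbitrarily long. If five neurons fit it with a small error $\varepsilon$, these two vectors lie within $O(\varepsilon)$ of a common line through the origin, *whatever their length*. So the longer they are, the more accurately they are parallel. We will arrange for such relations to force their own vectors to be doubly exponentially long. At that accuracy, approximate solvability implies exact solvability.

Several other ingredients are borrowed. Carrying variables along stripes, adding them where stripes cross, and confining neurons with three test lines all come from [4]. Multiplication by means of parallels is von Staudt's construction, familiar from Mnëv's universality theorem [13]. Repeated squaring was used to force large coordinates by Goodman, Pollack, and Sturmfels [10]. Deligkas et al. [6] showed that general polynomial systems in unbounded variables remain $\exists\mathbb R$-hard under additive error.

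## 2 Geometry of approximate empirical risk minimization

Following [12], call
$$
\psi_2(\Theta)=\{(\nu_\theta(s_1),\dots,\nu_\theta(s_n)):\theta\in\Theta\}\subseteq\mathbb R^{n\times q}
$$
the *image of weights*. Exact training asks whether $T=(t_1,\dots,t_n)$ belongs to this set. Approximate training only has to distinguish points of the set from points far from it. We write
$$
E(\theta)=\max_i\|t_i-\nu_\theta(s_i)\|.
$$

**Definition 1.** The *$\varepsilon$-approximate training problem* is to distinguish, given a training set and $d$, between the following cases:

- (Y) $E(\theta)=0$ for some $\theta\in\Theta$;
- (N) $E(\theta)>\varepsilon$ for every $\theta\in\Theta$.

Condition (Y) is decidable in $\exists\mathbb R$ [2, 4], so only hardness is at issue. By hardness we mean a polynomial-time reduction sending solvable polynomial systems to (Y) and unsolvable ones to (N).

Unless $\mathrm{NP}=\exists\mathbb R$, such a reduction must involve very large weights. On the ball $\|\theta\|\le B$, the function $E$ has a Lipschitz constant polynomial in $B$, $d$, and $\max_i\|s_i\|$. If $\log B$ is polynomial in the input size, rounding an exact fit in this ball gives a short certificate that (N) fails. So the difficulty must come from points of $\psi_2(\Theta)$ that cannot be approached with moderate weights.

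From now on $p=q=2$. All norms are Euclidean, $e_1,e_2$ is the standard basis, and **all constants implied by $O(\cdot)$ are absolute**. In the space of outputs we fix
$$
a=(1,-1),\qquad h=(5,-4),\qquad \varphi(\xi,\zeta)=4\xi+5\zeta,
$$
$$
K=\{(\xi,\zeta):\xi,\zeta\ge0,\ \xi+\zeta\ge1\}.
$$
Note that $\varphi(a)=-1$ and $\varphi(h)=0$. Inputs are written $(x,y)$, and the lines $x=-1,0,1$ are called *test lines*.

## 3 Geometry of a stripe

Fix $0<\eta\le1/10$.

**Definition 2 (Stripe).** A *stripe* is a set $\{|u|\le3\}$ together with a sign $\varsigma=\pm1$, where $u=y-\kappa x-\beta$ and $\kappa\in\{-1,0,1\}$. The lines $u=-1$ and $u=1$ are its *tracks*. The stripe has ten training points on each test line:

| $\lvert u\rvert$ | $2$ | $2+3\eta$ | $2+4\eta$ | $2+5\eta$ | $3$ |
|---|---|---|---|---|---|
| response | $\varsigma h$ | $\varsigma a$ | $0$ | $0$ | $0$ |

A positive stripe may be *anchored* at $e\in\{e_1,e_2\}$. It then has two further training points, at $x=0$ and $|u|=2-\eta$, with response $h+e$. A family of stripes is *separated* if their center lines $u=0$ meet each test line in points at least $20$ apart.

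Five neurons fit a stripe in an unbounded family of ways.

**Lemma 1.** *Let $X,Y\in\eta^{-1}K$ with $Y=\rho X$ and $1/2\le\rho\le2$. Some network with five neurons fits the thirty training points of the stripe, vanishes outside the stripe, and equals $\varsigma(h+X)$ and $\varsigma(h+Y)$ on the tracks $u=-1$ and $u=1$ respectively. If the stripe is anchored at $e$ and $X=Y=e/\eta$, this network fits the two further points as well.*

*Proof.* We may assume $\varsigma=1$. We define a continuous piecewise affine function $f$ of $u$. Put $\tau=2(\rho-1)/(\rho+1)\in[-2/3,2/3]$ and
$$
f(u)=h+(u+2)X\ \text{ on }[-2,\tau],\qquad f(u)=h+(2-u)Y\ \text{ on }[\tau,2].
$$
The two formulas agree at $\tau$.

To the right of $2$, use the coordinate $r=(u-2)/\eta$ and write $Y=(\xi,\zeta)$. Continue the second formula up to $r_0=1/(\eta(\xi+\zeta))\in(0,1]$. Its value there is
$$
h-\frac{Y}{\xi+\zeta}=\lambda a,\qquad \lambda=5-\frac{\xi}{\xi+\zeta}\in[4,5].
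$$
From $r_0$ on, follow the affine function of $r$ with values $\lambda a$ at $r_0$ and $a$ at $3$. Since $(\lambda-1)/(3-r_0)\ge1$, it reaches $0$ at some $r\le4$. From there on let $f=0$. Do the same to the left of $-2$, with $X$ in place of $Y$.

The function $f$ has all the required values. It has five breakpoints $\tau_1,\dots,\tau_5$ and vanishes to their left, so it has the form $\sum_{j=1}^5c_j\sigma(u-\tau_j)$. ∎

We next show that every approximate fit has nearly this form, with errors that do not depend on the weights. Given a network $\nu$, the *signal* of a track is the value of $\varsigma\nu-h$ at the point where the track crosses $x=0$.

**Lemma 2.** *Consider $M$ separated stripes. Let $\nu$ be a network with $5M$ neurons whose error on their training points is at most $\varepsilon$, where $\varepsilon\ge0$ is below a small absolute constant.*

1. *The two signals $X,Y$ of each stripe lie within $O(\varepsilon)$ of a common line through the origin, and $\varphi(X),\varphi(Y)\ge-O(\varepsilon)$.*
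2. *If the stripe is anchored at $e$, then $\eta X$ and $\eta Y$ equal $e+O(\varepsilon)$.*
3. *Let $D\ge1$ and $\eta\le1/(10D)$. Let $s$ be a point with $|x|\le D$. Suppose that, for each stripe, $|u(s)|\le D$ and $s$ lies either on a track or outside the stripe. Then*
$$
\nu(s)=\sum\varsigma(h+Z)+O(\varepsilon DM),
$$
*where the sum is over the tracks through $s$, and $\varsigma$ and $Z$ are the sign and the signal of the track.*

*Proof.* We call $\{\ell_j=0\}$ the *break line* of the $j$th neuron.

*Locating the neurons on one test line.* Fix a stripe. Call a neuron *convex* if $\varsigma\varphi(c_j)>0$ and *concave* if $\varsigma\varphi(c_j)<0$. Along a test line, $\varsigma\varphi\circ\nu$ is convex on any interval whose interior is not crossed transversally by the break line of a concave neuron. The same holds with the two words exchanged.

The prescribed values of $\varsigma\varphi\circ\nu$ are $-1$ at $|u|=2+3\eta$ and $0$ at the other eight points of the table. They are met to within $7\varepsilon$. Consider the three triples of values of $u$
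$$
(2+3\eta,\,2+4\eta,\,2+5\eta),\qquad(2,\,2+3\eta,\,2+4\eta),\qquad(-2,\,2,\,2+3\eta).
$$
The prescribed middle value lies respectively above, below, and above the chord, each time by at least $1/2$. For small $\varepsilon$ they therefore force a concave, a convex, and a concave neuron in the corresponding open intervals. So do their mirror images.

Hence there are concave neurons in each of
$$
W_1=(-2-5\eta,-2-3\eta),\qquad(-2-3\eta,2+3\eta),\qquad W_5=(2+3\eta,2+5\eta),
$$
and convex neurons in each of
$$
W_2=(-2-4\eta,-2),\qquad W_4=(2,2+4\eta).
$$
The stripes are disjoint on the test line, so this accounts for all $5M$ neurons. In particular, every neuron has a nonvertical break line. Also, the concave neuron in the middle interval is unique. It must serve both the third triple and its mirror image, so it lies in $W_3=(-2,2)$.

*Matching the three test lines.* The stripes occur in the same order on all three test lines. In the coordinate $u$ of any stripe, the crossing points of a break line satisfy
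$$
u_{-1}+u_1=2u_0. \tag{2}
$$
Suppose inductively that every stripe below a given one has the same five neurons on all three lines. Take a neuron in the given stripe at $x=0$. Then $u_0\le3$ and $u_{\pm1}\ge-3$. If it lay in a higher stripe on an outer line, then $u_{-1}$ or $u_1$ would be at least $17$, contradicting (2). So each stripe has the same five neurons on all three lines.

Now take the concave neuron with $u_0\in W_1$. If it left $W_1$ on an outer line, then $u_{-1}+u_1>-4-5\eta$, whereas $2u_0<-4-6\eta$. So it stays in $W_1$. The same holds for $W_5$, and then for $W_3$ by elimination. By (2), the two convex neurons cannot exchange $W_2$ and $W_4$. We number the neurons of the stripe $1,\dots,5$ according to their intervals.

*Proof of 1.* On the segment $x=0$, $|u|\le2$, the function $\varsigma\nu$ has a single breakpoint $\tau$. Write $h+Z$ for its value there. Its values at the endpoints are $h+O(\varepsilon)$, so all its values are within $O(\varepsilon)$ of $h+\mathbb RZ$. Moreover, $\varsigma\varphi\circ\nu$ is concave on the segment and is $O(\varepsilon)$ at the endpoints. It is therefore at least $-O(\varepsilon)$ throughout.

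*Proof of 2.* Since $\varphi(e)\ge4$, the triple $(-2,-2+\eta,2-\eta)$ and its mirror image force $|\tau|<2-\eta$. Each of the two affine pieces on the segment thus contains two training points. The pieces are
$$
h+O(\varepsilon)+(u+2)\frac{e+O(\varepsilon)}{\eta}
\qquad\text{and}\qquad
h+O(\varepsilon)+(2-u)\frac{e+O(\varepsilon)}{\eta}.
$$
Equating them at $\tau$ gives $\tau=O(\varepsilon)$. Evaluating the first at $-1$ and the second at $1$ gives the claim.

*Proof of 3.* Using $\sigma(\ell)=\sigma(-\ell)+\ell$, write $\nu$ as an affine map $\alpha$ plus neurons whose functions $\ell_j$ all increase with $y$. Fix a stripe, let $f$ be the sum of its five neurons, and use the coordinates $(x,u)$. Let $A_0$ be the sum of $\alpha$ and the terms $c_j\ell_j$ belonging to lower stripes. Put
$$
A_1=A_0+c_1\ell_1+c_2\ell_2,\qquad A_2=A_1+c_3\ell_3,\qquad A_3=A_2+c_4\ell_4+c_5\ell_5.
$$

On the test lines, $\nu=A_0$ at $u=-3$ and $u=-2-5\eta$, while $\nu=A_3$ at $u=2+5\eta$ and $u=3$. The responses there are zero, so all coefficients of $A_0$ and $A_3$ are $O(\varepsilon)$. Likewise $\nu=A_1$ at $u=-2$ and $\nu=A_2$ at $u=2$. So $\partial_xA_1$ and $\partial_xA_2$ are $O(\varepsilon)$, and hence so is $\partial_x(c_3\ell_3)$.

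We claim that
$$
f(x,u)=f(0,u)+O(\varepsilon D)\qquad\text{if }|x|\le D\text{ and either }|u|\le1\text{ or }|u|\ge3. \tag{3}
$$
For neuron 3 this estimate holds because $\sigma$ is $1$-Lipschitz. The other four break lines have slope at most $2\eta$ in the coordinates $(x,u)$. For $|x|\le D$ they therefore stay within $5\eta+2\eta D<1$ of $u=-2$ or $u=2$. In the three ranges $u\le-3$, $|u|\le1$, and $u\ge3$, these four neurons sum respectively to
$$
0,\qquad A_1-A_0,\qquad A_1-A_0+A_3-A_2.
$$
Each of these has $x$-derivative $O(\varepsilon)$, which proves (3).

Finally, $f(0,u)$ equals $0$ for $u\le-3$. It equals $(A_3-A_0)(0,u)=O(\varepsilon D)$ for $3\le u\le D$. On a track with signal $Z$ it equals $\varsigma(h+Z)+O(\varepsilon)$. Also $\alpha$ is the map $A_0$ of the lowest stripe, so $\alpha(s)=O(\varepsilon D)$. Summing over the stripes completes the proof. ∎

## 4 Equations that force their own precision

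Lemma 2 lets us impose two relations on vectors in the plane, each with a small absolute error: being a sum and being parallel. In this section we show that these relations are already $\exists\mathbb R$-hard to satisfy approximately. We use two published results.

**ETR-INV** [1]. *It is $\exists\mathbb R$-complete to decide whether a system $\Phi$ of equations of the forms $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=1$ has a solution in $[1/2,2]^N$.*

We call $\Phi$ *solvable* in that case. By adding unused variables, we may assume that $N$ exceeds any given constant and that there are at most $N$ equations. We may also assume $k\notin\{i,j\}$ in every sum, since otherwise $\Phi$ is plainly unsolvable.

**Minimum of a polynomial** [11, Theorem 1]. *Let $C$ be a compact connected component of a set defined by $m$ polynomial equations and weak inequalities in $N\ge2$ variables, and let $g$ be a polynomial. Suppose all these polynomials have degree at most an even number $r$ and integer coefficients of absolute value at most $H$, where $H\ge2N+2m$. If $\min_Cg\ne0$, then $|\min_Cg|\ge(2^{4-N/2}Hr^N)^{-N2^Nr^N}$.*

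Let $g_\Phi$ be the sum of the squared residuals of the equations of $\Phi$. Taking $r=4$, $m=2N$, and $H=9N$ gives
$$
\Phi\text{ is unsolvable}\quad\Longrightarrow\quad g_\Phi\ge2^{-2^{6N}}\ \text{ on }[1/2,2]^N. \tag{4}
$$

We first consider systems in which the permitted error is proportional to one of the unknowns.

**Definition 3 (Scalar system).** A *scalar system* has real unknowns $z_0,z_1,\dots$ and equations of the forms $z_i+z_j=z_k$, with $k\notin\{i,j\}$, and $z_iz_j=z_k$. We always require $z_0=1$, and we write $\mu=z_1$.

An *admissible solution* satisfies the equations, has $0<\mu\le1/2$, and has $z_i\ge\mu$ for all $i$. A *$\delta$-solution* has $0<\mu\le3$ and $z_i\ge-\delta\mu$ for all $i$, and satisfies the two kinds of equations in the weaker forms
$$
|z_i+z_j-z_k|\le\delta\mu,\qquad |z_iz_j-z_k|\le\delta\mu\,(1+|z_i|)(1+|z_j|+|z_k|).
$$

**Lemma 3.** *Let $\delta=1/400$. From $\Phi$ one can construct in polynomial time a scalar system with $O(N)$ unknowns and equations such that:*

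1. *if $\Phi$ is solvable, the system has an admissible solution;*
2. *every $\delta$-solution has $\mu\le2^{1-2^{7N}}$, and if there is a $\delta$-solution, then $\Phi$ is solvable.*

*Proof.* Put $k=7N$. Introduce unknowns $w_0,\dots,w_{k-1}$, set $w_k=\mu$, and impose
$$
w_0+w_0=1,\qquad w_jw_j=w_{j+1}\quad(0\le j<k).
$$
Include the equations of $\Phi$, writing $x_i=1$ as $x_i\cdot1=1$. For each $i$, introduce $x_i'$ and $x_i''$ and impose
$$
x_i+\mu=w_0+x_i',\qquad x_i+x_i''=(1+1)+\mu. \tag{5}
$$
Here $1+1$, and the common value of the two sides of each equation, are named by further unknowns.

A solution of $\Phi$ extends to an admissible solution with $w_j=2^{-2^j}$. This proves 1.

Now take a $\delta$-solution. Put $\gamma=\delta\mu\le1/128$ and $\Delta_j=|w_j-2^{-2^j}|$. If $|w_j|\le1$, then
$$
|w_{j+1}-w_j^2|\le2\gamma(2+|w_{j+1}|).
$$
This gives first $|w_{j+1}|\le2$, and then $|w_{j+1}-w_j^2|\le8\gamma$. Since $\Delta_0\le\gamma/2$, we get $\Delta_1\le9\gamma$. If $j\ge1$ and $\Delta_j\le32\gamma\le1/4$, then
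$$
\Delta_{j+1}\le\Delta_j(\tfrac12+\Delta_j)+8\gamma\le32\gamma.
$$
By induction,
$$
\mu\le2^{-2^k}+32\delta\mu,\qquad\text{and so}\qquad\mu\le2^{1-2^k}.
$$

By (5) and the lower bounds on $x_i'$ and $x_i''$, every $x_i$ is within $O(\mu)$ of $[1/2,2]$. At the nearest point of $[1/2,2]^N$, all residuals of $\Phi$ are therefore $O(\mu)$. There $g_\Phi=O(N\mu^2)<2^{-2^{6N}}$, as $N$ is large. By (4), $\Phi$ is solvable. ∎

In the next kind of system, the permitted error is constant.

**Definition 4 (Planar system).** A *planar system* has unknowns $v_1,v_2,\dots\in\mathbb R^2$ and constraints of the forms $v_i+v_j=v_k$, with $k\notin\{i,j\}$, and $v_i\parallel v_j$.

An *admissible solution* satisfies the constraints and has $v_1=e_1$, $v_2=e_2$, and $v_i\in K$ for all $i$. A *$\delta$-solution* is an assignment in which:

- $v_1=e_1$, $v_2=e_2$, and all sum constraints hold to within $\delta$;
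- for each constraint $v_i\parallel v_j$, some line through the origin is within $\delta$ of both vectors;
- $\varphi(v_i)\ge-\delta$ for all $i$.

We will represent a number $z$ by a vector of length $z/\mu$. A constant error in the vector is then an error proportional to $\mu$ in the number.

**Lemma 4.** *From a scalar system one can construct in polynomial time a planar system, larger by at most a constant factor, such that:*

1. *an admissible solution of the scalar system gives an admissible solution of the planar system;*
2. *for $\delta\ge0$ below a small absolute constant, a $\delta$-solution of the planar system gives an $O(\delta)$-solution of the scalar system, and $\max_i\|v_i\|\ge1/(2\mu)$.*

*Proof.* For each $z_i$ introduce vectors $P_i$ and $Q_i$, with $P_1=v_1$ and $Q_1=v_2$. Introduce one more vector $R$, and impose, for all $i$,
$$
P_i\parallel P_0,\qquad Q_i\parallel Q_0,\qquad P_i+Q_i\parallel P_0+Q_0,\qquad P_1+R=P_0. \tag{6}
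$$
Translate the equations as follows:
$$
z_i+z_j=z_k\ \rightsquigarrow\ P_i+P_j=P_k,\qquad\quad z_iz_j=z_k\ \rightsquigarrow\ P_0+Q_i\parallel P_j+Q_k.
$$
Each sum inside a parallelism is named by a new unknown.

For 1, take $P_i=(z_i/\mu)e_1$, $Q_i=(z_i/\mu)e_2$, and $R=(1/\mu-1)e_1$.

For 2, we first show that $P_0,Q_0$ is a well-conditioned basis. Let $\lambda$ be the first coordinate of $P_0$ and $\lambda'$ the second coordinate of $Q_0$. For $i=1$, the three lines provided by (6) make angles $O(\delta)$ with $e_1$, $e_2$, and $e_1+e_2$. The first two give
$$
P_0=\lambda e_1+O(\delta(1+|\lambda|)),\qquad Q_0=\lambda'e_2+O(\delta(1+|\lambda'|)).
$$
The third gives $\lambda-\lambda'=O(\delta(1+|\lambda|+|\lambda'|))$. The last constraint in (6), together with $\varphi(R)\ge-\delta$, gives $\varphi(P_0)\ge4-O(\delta)$. Hence $\lambda\ge1/2$, and the matrix with columns $P_0,Q_0$ satisfies
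$$
F=[P_0,Q_0]=\lambda(I+O(\delta)).
$$

Put $\gamma=\delta/\lambda$ and $\hat v=F^{-1}v$. The vectors $\hat v$ satisfy all sum and parallelism constraints to within $O(\gamma)$, and $\hat P_0=e_1$, $\hat Q_0=e_2$. Define $z_i$ to be the first coordinate of $\hat P_i$. Then
$$
z_0=1,\qquad \mu=z_1=\frac{1+O(\delta)}{\lambda}.
$$
It follows that $0<\mu\le3$, that $\gamma\le2\delta\mu$, and that $\|P_0\|\ge1/(2\mu)$. The scalar sum equations hold to within $O(\gamma)$.

If two vectors $A,B$ are within $O(\gamma)$ of a line through the origin, then $\det(A,B)=O(\gamma(\|A\|+\|B\|))$. Applying this to the three parallelisms in (6) gives
$$
\hat P_i=z_ie_1+O(\gamma(1+|z_i|)),\qquad \hat Q_i=z_ie_2+O(\gamma(1+|z_i|)). \tag{7}
$$
Applying it to $e_1+\hat Q_i$ and $\hat P_j+\hat Q_k$, and using (7), gives for each product equation
$$
z_k-z_iz_j=O\bigl(\gamma(1+|z_i|)(1+|z_j|+|z_k|)\bigr).
$$
Lastly, applying $\varphi\circ F$ to (7) gives
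$$
-\delta\le\varphi(P_i)=\lambda(4+O(\delta))z_i+O(\delta(1+|z_i|)).
$$
As $\lambda\ge1/2$ and $\delta$ is small, this implies $z_i\ge-O(\gamma)$. ∎

## 5 Hardness of approximate training

We now lay out a planar system in the space of inputs.

**Proposition 1.** *From a planar system with $L$ unknowns and constraints one can construct in polynomial time a training set and a width $d=O(L)$, with $n=O(d)$, such that:*

1. *if the system has an admissible solution, then $E(\theta)=0$ for some $\theta$;*
2. *if $E(\theta)\le\varepsilon$ for some $\theta$, where $\varepsilon\ge0$ is below a small absolute constant, then the system has an $O(\varepsilon)$-solution.*

*Proof.* Replace each constraint $v_i\parallel v_j$ by three new unknowns $U,V,V'$ and the sums
$$
v_i+v_j=U,\qquad U+v_i=V,\qquad U+v_j=V'. \tag{8}
$$
Give $V$ and $V'$ the two tracks of one horizontal stripe. Give every other unknown the track $u=-1$ of a horizontal stripe of its own. All these stripes are positive, and those of $v_1$ and $v_2$ are anchored at $e_1$ and $e_2$. If there are $G$ of them, place their center lines at heights $20,40,\dots,20G$. Write $y_A$ for the height of the track of an unknown $A$.

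Number the sum constraints $1,\dots,J$, where we may assume $J\ge1$. Let the $k$th be $A+B=C$, and note that the stripe of $C$ differs from those of $A$ and $B$. Put $x_k=100Gk$. Add two negative stripes, of slopes $1$ and $-1$, whose tracks $u=-1$ pass through $(x_k,y_C)$. Add also three training points:
$$
(x_k+y_A-y_C,\ y_A)\mapsto0,\qquad(x_k-y_B+y_C,\ y_B)\mapsto0,\qquad(x_k,y_C)\mapsto-h. \tag{9}
$$
The first is where the track of slope $1$ crosses the track of $A$. The second is where the track of slope $-1$ crosses the track of $B$. The third lies on both slanted tracks and on the track of $C$.

These points lie in no other stripe. Indeed, horizontal tracks in different stripes are between $18$ and $20G$ apart, and the numbers $x_k$ are $100G$ apart. The same spacing shows that the $M=G+2J$ stripes are separated. At the points (9), $|x|$ and all the coordinates $|u|$ are at most $D=200GJ$. Set
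$$
\eta=\frac1{10DM},\qquad d=5M.
$$
The training set consists of the points (9) and the training points of all the stripes.

For 1, extend an admissible solution by (8). Parallel vectors in $K$ are positive multiples of each other. So $V=2v_i+v_j$ and $V'=v_i+2v_j$ are proportional, with ratio in $[1/2,2]$. Apply Lemma 1 to every stripe, giving the track of each unknown $A$ the signal $A/\eta$. The two slanted stripes of a constraint $A+B=C$ get the signals $A/\eta$ and $B/\eta$. Where only one signal of a stripe is prescribed, take the other equal to it.

The sum of these $M$ networks fits all the stripes. Its values at the points (9) are
$$
0,\qquad0,\qquad-h+(C-A-B)/\eta, \tag{10}
$$
so it fits those too.

For 2, assign to each unknown $\eta$ times the signal of its track. Consider a constraint $A+B=C$, and let $A'$ and $B'$ be $\eta$ times the signals of its two slanted tracks. Lemma 2(3), applied at the three points (9), shows that
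$$
A-A',\qquad B-B',\qquad C-A'-B'
$$
are all $O(\eta\varepsilon DM)=O(\varepsilon)$. Thus every sum constraint holds to within $O(\varepsilon)$.

By Lemma 2(1), the vectors $V,V'$ in (8) lie within $O(\varepsilon)$ of a line through the origin. Hence so do
$$
v_i=\tfrac13(2V-V')+O(\varepsilon)\qquad\text{and}\qquad v_j=\tfrac13(2V'-V)+O(\varepsilon).
$$
Lemma 2(1) also gives the lower bounds on $\varphi$, and Lemma 2(2) gives the conditions on $v_1$ and $v_2$. ∎

**Theorem 1 (Hardness of approximate training I).** *There is an absolute constant $\varepsilon_0>0$ such that the $\varepsilon_0$-approximate training problem with $p=q=2$ is $\exists\mathbb R$-complete. This remains true if $n=O(d)$, the sample points are distinct and have integer coordinates bounded by a polynomial in $d$, and every response is one of*
$$
(0,0),\quad\pm(1,-1),\quad\pm(5,-4),\quad(6,-4),\quad(5,-3).
$$

*Proof.* Given $\Phi$, apply Lemma 3, Lemma 4, and Proposition 1 in turn. If $\Phi$ is solvable, their first parts give an exact fit.

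Conversely, suppose $E(\theta)\le\varepsilon_0$. Then the planar system has an $O(\varepsilon_0)$-solution, and hence so does the scalar system. For $\varepsilon_0$ small enough this is a $1/400$-solution, so $\Phi$ is solvable.

The responses used are $0,\pm a,\pm h,h+e_1,h+e_2$. Multiplying the sample by the integer $1/\eta$ makes its coordinates polynomially bounded integers and leaves the image of weights unchanged. ∎

In particular, unless $\mathrm{NP}=\exists\mathbb R$, no language in NP contains all instances of type (Y) and none of type (N). This excludes every kind of short certificate, including rounded weights. The corresponding statement for the loss in (1) follows at once.

**Corollary 1 (Hardness of approximate training II).** *Fix $0<c\le1$ and allow repeated sample points. With the same seven responses, it is $\exists\mathbb R$-hard to distinguish training sets that can be fitted exactly from those for which the infimum in (1) is at least $n^{1-c}$.*

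*Proof.* Take a training set of size $n_0$ from Theorem 1 and repeat each point $r$ times. In case (N) the loss is always at least $r\varepsilon_0^2$. This exceeds $(rn_0)^{1-c}$ for an $r$ that is polynomial in $n_0$. ∎

## 6 Diverging weights and ill-posedness

The failure of rounding can also be shown with no assumption from complexity theory.

**Theorem 2 (Size of the weights).** *There is a constant $c>0$, and there are arbitrarily large instances of the form in Theorem 1, that can be fitted exactly and for which*
$$
E(\theta)\le\varepsilon_0\quad\Longrightarrow\quad\|\theta\|\ge2^{2^{cn}}.
$$
*In particular, an approximate fit whose weights are written as fractions of binary integers needs $2^{\Omega(n)}$ bits.*

*Proof.* Apply the reduction to the solvable system $x_1=1,\dots,x_N=1$, so that $n=O(N)$. Suppose $E(\theta)\le\varepsilon_0$. By Lemmas 3(2) and 4(2), some unknown of the planar system receives a value of norm at least $2^{2^{7N}-2}$. This value is $\eta$ times a signal. So there is a point $s$, of norm polynomial in $N$, with
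$$
\|\nu_\theta(s)\|\ge2^{2^{7N}-2}-\|h\|.
$$
The claim follows from $\|\nu_\theta(s)\|\le\|\theta\|+\|\theta\|^2(1+\|s\|)$. ∎

In these instances the weights are huge but finite. If we leave $\mu$ free to tend to zero, they diverge as in the example of [12]. This shows that ill-posed instances of (1) are hard to recognize.

**Theorem 3 (Hardness of well-posedness).** *For $p=q=2$, it is $\exists\mathbb R$-hard to decide whether the infimum in (1) is attained, even when it is known to be zero.*

*Proof.* For each variable $x$ of $\Phi$, add a variable $w$ and the equation
$$
5x+4w=2x^2+2w^2+4,
$$
which is equivalent to $(x-\frac12)(2-x)=(w-1)^2$. The enlarged system has a real solution if and only if $\Phi$ is solvable. In that case it has one with all values at least $1/2$.

Add $1$ to both sides of every equation. Each equation now reads $f=g$, where $f$ and $g$ have degree at most two, nonnegative integer coefficients, and constant term at least $1$. Build a scalar system that computes
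$$
A=\mu(1+\mu f)\qquad\text{and}\qquad B=\mu(1+\mu g)
$$
by sums and products, with a new unknown for each step. Compare the two by the equations $A+1=C$ and $B+1=C$. Impose nothing else on $\mu$. If the original variables are at least $1/2$ and $0<\mu\le1/4$, then all computed values are at least $\mu$. Apply Lemma 4 and Proposition 1 to obtain a training set.

If $\Phi$ is solvable, the scalar system has an admissible solution, so an exact fit exists. Conversely, an exact fit gives a $0$-solution of the scalar system. Since $\mu>0$, it satisfies every equation $f=g$, so $\Phi$ is solvable.

It remains to show that the infimum is always zero. Set the original variables to $1$, put $C=A+1$, and let $\mu\to0$. Only the equations $B+1=C$ can fail, and they fail by $\mu^2|f-g|$. The assignment in the proof of Lemma 4(1) then violates only the corresponding sum constraints, by $\mu|f-g|$. By (10), the resulting network has error $O(\mu/\eta)$. The training set and $\eta$ do not depend on the value of $\mu$, so this error tends to zero. ∎

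## 7 Concluding remarks

Our results hold for all fixed $p,q\ge2$, by padding the data with zeros. The condition $q\ge2$ cannot be dropped from Theorem 1 unless $\mathrm{NP}=\exists\mathbb R$, by [3].

Theorem 1 also holds for the leaky activations $x\mapsto\rho x+(1-\rho)\sigma(x)$ with rational $\rho\ne1$, and for networks with an affine skip connection. Indeed, the proof of Lemma 2 tolerates an arbitrary affine term. The neurons of Lemma 1 satisfy $\sum_jc_j(u-\tau_j)=0$, so the linear part of the activation cancels.

Two questions remain open. First, our gap is constant for the maximum error, but Corollary 1 gives only $n^{-c}$ for the *mean* squared error. We do not know whether a constant gap in the mean, with bounded responses, is still $\exists\mathbb R$-hard. Second, Lemma 2 uses up every neuron. We do not know whether hardness persists when the approximating network is allowed a constant factor more neurons than the exact one.

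## References

1. M. Abrahamsen, A. Adamaszek, T. Miltzow: The art gallery problem is ∃ℝ-complete. J. ACM 69(1) (2022)
2. M. Abrahamsen, L. Kleist, T. Miltzow: Training neural networks is ∃ℝ-complete. NeurIPS (2021)
3. R. Arora, A. Basu, P. Mianjy, A. Mukherjee: Understanding deep neural networks with rectified linear units. ICLR (2018)
4. D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber: Training fully connected neural networks is ∃ℝ-complete. NeurIPS (2023). Section numbers refer to arXiv:2204.01368
5. D. Bienstock, G. Muñoz, S. Pokutta: Principled deep neural network training through linear programming. Discrete Optim. 49 (2023)
6. A. Deligkas, J. Fearnley, T. Melissourgos, P. G. Spirakis: Approximating the existential theory of the reals. J. Comput. System Sci. 125 (2022)
7. I. Doron-Arad, E. Mossel: Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017 (2026)
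8. V. Froese, C. Hertrich: Training neural networks is NP-hard in fixed dimension. NeurIPS (2023)
9. S. Goel, A. Klivans, P. Manurangsi, D. Reichman: Tight hardness results for training depth-2 ReLU networks. ITCS (2021)
10. J. E. Goodman, R. Pollack, B. Sturmfels: Coordinate representation of order types requires exponential storage. STOC (1989)
11. G. Jeronimo, D. Perrucci, E. Tsigaridas: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. 23(1), 241–255 (2013)
12. L.-H. Lim, M. Michałek, Y. Qi: Best $k$-layer neural network approximations. arXiv preprint (2019); Constr. Approx. 55 (2022)
13. N. E. Mnëv: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry, Rohlin Seminar, Lecture Notes in Math. 1346, Springer (1988)
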